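# The Price of Coherence: How many Gaussians does a multi-output spectral mixture need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian spectral mixture kernels have been reported to have a blind spot at strongly correlated outputs, although they are also known to be universal. We determine the exact size of this blind spot for time series. Suppose that the channels are perfectly coherent apart from noise of level $\delta$. The number of components needed to come within $\varepsilon$ of the true expected log marginal likelihood per time step is asymptotically $\frac{\Lambda_k}{2\pi}\delta^{-1/(2k)}\sqrt{\log(1/\varepsilon)}$, where $\Lambda_k$ is an explicit integral of the target spectrum. Here $k=1$ for the cross-spectral mixture kernel, and $k=2$ or $3$ for the multi-output spectral mixture kernel. The lower bound holds for arbitrary centres, bandwidths and delays. With $\varepsilon=1/n$, the formula is a sharp threshold between a model that $n$ observations can reject and one that they cannot distinguish from the truth. At perfect coherence, the best uniform error with $Q$ components is asymptotically $(k\Lambda_k^2\log Q/(\pi^2Q^2))^k$.

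## 1 INTRODUCTION

A Gaussian process with several outputs transfers information between them through its cross-covariances. The benefit is greatest when the outputs are strongly correlated, so a general-purpose kernel should be efficient in that regime.

Spectral mixture kernels (Wilson and Adams, 2013) model a spectral density as a sum of Gaussians. Their main multi-output versions are the cross-spectral mixture (CSM) of Ulrich et al. (2015) and the multi-output spectral mixture (MOSM) of Parra and Tobar (2017). Following Kleiber (2017), such models can be judged by the coherence they can express. Simpson et al. (2021) observed that overlapping Gaussians lose coherence unless the channels have spectra of the same shape. They argued that adding components makes this worse, and proposed the Minecraft kernel, whose components are disjoint blocks. On the other hand, Loper et al. (2021) proved that multi-output spectral mixtures, including Gaussian ones, uniformly approximate every continuous integrable stationary kernel. The loss of coherence can therefore be overcome. Neither work says how many components this takes.

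We answer that question for time series, including the leading constant. The main difficulty is the lower bound, which must exclude every way of combining broad and narrow components. We first show that coherence forces narrow components to be present near most frequencies. We then show, by counting sign changes along the heat flow, that the components must be densely packed wherever narrow ones are present.

The closest quantitative work concerns a single output. Maz'ya and Schmidt (1996) analyse the error of a lattice of Gaussians by Poisson summation, and Kruijer et al. (2010) correct a mixing density to high order. Our construction uses both ideas. Ma et al. (2024) determine, up to constants, the number of Gaussians of one prescribed variance needed to approximate a location mixture. Counting zeros of Gaussian sums by the heat flow is an idea of Kalai et al. (2010), and such counts also give scalar lower bounds in *Sharp Gaussian Approximation on the Line* (2026). In our problem the variances are free, and their scale is imposed by positive definiteness across the channels.

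In § 2 we describe the kernels and the targets. The main theorem is stated and proved in § 3. In § 4 we apply it to perfectly coherent channels and compare Gaussians with blocks, and § 5 concludes.

## 2 SPECTRAL KERNELS AND COHERENCE

We consider real, centred, stationary Gaussian time series on $\mathbb Z$ with $N\ge2$ channels and kernel $K(r)=\int_{-\pi}^{\pi}e^{\mathrm i\nu r}S(\nu)\,d\nu$. The spectral density $S$ is $2\pi$-periodic and positive semidefinite, with $S(-\nu)=\overline{S(\nu)}$. The expected loss in log marginal likelihood per time step from using $\hat S$ in place of $S$ is the Kullback–Leibler rate

$$
D(S\|\hat S)=\frac1{4\pi}\int_{-\pi}^{\pi}\sum_{i=1}^N(\lambda_i-1-\log\lambda_i)\,d\nu ,
$$

where the $\lambda_i(\nu)$ are the eigenvalues of $\hat S^{-1}S$. We write $G_s$ for the centred normal density of **variance** $s$. A *Gaussian* is a positive multiple of a translate of some $G_s$. The norm $\|\cdot\|$ is the operator norm.

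### 2.1 Multi-output spectral mixtures

A *lobe* is a matrix function

$$
\Phi(\nu)=R(\nu)AR(\nu)^*,\qquad R(\nu)=\operatorname{diag}\Big(e^{-(\nu-\mu_i)^2/(4s_i)+\mathrm i\theta_i\nu}\Big),\qquad A\succeq0 .
$$

A *component* is a lobe together with its mirror image and their aliases:

$$
\sum_{l\in\mathbb Z}\Big[\Phi(\nu+2\pi l)+\overline{\Phi(-\nu-2\pi l)}\Big].
$$

A MOSM kernel with $Q$ components has a sum of at most $Q$ such terms as its spectral density. It is a CSM kernel if, within each lobe, $\mu_i$, $s_i$ and $\theta_i$ do not depend on $i$. The CSM class contains the linear model of coregionalisation with spectral mixture latent kernels.

We allow amplitude matrices $A$ of any rank. If rank one is imposed, as in Parra and Tobar (2017), our lower bounds on $Q$ still hold and our upper bounds grow by a factor of at most $N$. A white noise term is a uniform limit of single components, so allowing one does not change the results.

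### 2.2 Nearly coherent targets

Our targets are

$$
S_\delta=S_0+\delta E,
$$

where $S_0$ and $E$ are fixed $C^\infty$ spectral densities, $S_0$ is singular at every frequency, and $E$ is positive definite. There are three cases, indexed by $k$.

**CSM ($k=1$).** Assume that $S_0$ has constant rank apart from finitely many frequencies in each period. Put

$$
V_1(\nu)=\max_{0\ne u\in\ker S_0(\nu)}\frac{u^*S_0''(\nu)u}{2\,u^*E(\nu)u}.
$$

**MOSM ($k=2$ or $3$).** Assume that $S_0$ has rank one and a positive diagonal, and that $E$ is diagonal. The channels are then filtered copies of one signal, observed with independent noises. Write $S_0=HH^*$ with $H_1>0$ and $H_i=e^{g_i}$, and let $p_i=|H_i|^2/E_{ii}$. Set $z_i=\operatorname{Im}g_i''$ for $k=2$ and $z_i=\operatorname{Re}g_i'''$ for $k=3$. Put

$$
V_k=\min_{\bar z\in\mathbb R}\sum_ip_i(z_i-\bar z)^2=\max_{c\ne0,\ \sum_i c_i=0}\frac{|c^*z|^2}{\sum_i|c_i|^2/p_i}. \tag{1}
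$$

We take $k=2$ unless $V_2\equiv0$, in which case we take $k=3$. Thus $k=3$ exactly when the relative phases are linear in frequency, and then every $g_i''$ is real.

In each case $V_k$ is even, bounded, and continuous apart from finitely many points in each period. Define

$$
\Lambda_k=\int_0^\pi\Big(\frac{V_k(\nu)}{k!}\Big)^{1/(2k)}d\nu .
$$

We assume throughout that $\Lambda_k>0$.

### 2.3 Why coherence is expensive

The following heuristic explains the answer. A lobe can follow the relative gains and phases of the channels up to order $k-1$. If its standard deviation is $\sigma$, the remaining mismatch acts like noise of level $V_k\sigma^{2k}/k!$, which must not exceed $\delta$. Gaussians of standard deviation $\sigma$ placed at spacing $\Delta$ leave a ripple of size $e^{-2\pi^2\sigma^2/\Delta^2}$, whose square must not exceed $\varepsilon$. Integrating $1/\Delta$ over $(0,\pi)$ gives

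$$
Q_*(\delta,\varepsilon)=\frac{\Lambda_k}{2\pi}\,\delta^{-1/(2k)}\sqrt{\log(1/\varepsilon)} .
$$

## 3 A SHARP LAW FOR THE NUMBER OF COMPONENTS

From now on a kernel means a CSM kernel if $k=1$, and a MOSM kernel if $k=2$ or $3$.

**Theorem 1.** *Let $\delta\to0$.*

*(a) Suppose that $\varepsilon\to0$ and $\log(1/\varepsilon)=O(\log(1/\delta))$. The least number of components of a kernel with $D(S_\delta\|\hat S)\le\varepsilon$ is $(1+o(1))\,Q_*(\delta,\varepsilon)$.*

*(b) Suppose that $n\delta^2\to\infty$ and $\log n=O(\log(1/\delta))$, and fix $\gamma>0$. Consider the total variation distance between the laws of $n$ consecutive observations under $S_\delta$ and under a kernel with $Q$ components. Its infimum over such kernels tends to $0$ if $Q\ge(1+\gamma)Q_*(\delta,1/n)$, and to $1$ if $Q\le(1-\gamma)Q_*(\delta,1/n)$.*

Throughout the proof we set $h=\delta^{1/(2k)}$. A property holds at *most* points of an interval if it fails on a set of measure $o(1)$. Constants $c,C>0$ do not depend on $\delta$.

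### 3.1 The construction

**Proposition 2.** *Let $\eta\to0$ with $\log(1/\eta)=O(\log(1/\delta))$. There is a kernel with at most $(1+o(1))Q_*(\delta,\eta^2)$ components such that $(1-\eta)S_\delta\preceq\hat S\preceq(1+\eta)S_\delta$ at every frequency.*

*Proof.* We represent $S_\delta$ to high order as an integral of lobes, and then sample the integral.

*Step 1: the lobes.* Fix $\gamma>0$. Choose a smooth, positive, even, periodic function $w$ such that $w^kV_k<k!$ everywhere and $T:=\int_0^\pi w^{-1/2}\le\Lambda_k+\gamma$. With $x=\nu-\mu$, put

$$
\Phi_\mu(\nu)=G_{h^2w(\mu)}(x)\;U A(\mu)U^* ,
$$

where $A$ is to be chosen. For $k=1$ take $U=I$. Otherwise take $U=\operatorname{diag}(e^{P_i})$, where

$$
P_i=g_i+g_i'x+\tfrac12(\operatorname{Re}g_i'')x^2+\tfrac12h^2wz_i\cdot\begin{cases}\mathrm i,&k=2,\\ x,&k=3,\end{cases}
$$

and all coefficients are evaluated at $\mu$. Since $\operatorname{Im}P_i$ is affine in $x$, the function $\Phi_\mu$ is a lobe for small $h$ whenever $A(\mu)\succeq0$.

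Let $r_i=P_i-g_i(\nu)$, and let $\zeta_i=\mathrm iz_i$ for $k=2$ and $\zeta_i=z_i$ for $k=3$. In terms of the monic Hermite polynomial $\mathrm{He}_k$, Taylor's theorem gives

$$
r_i=-\frac{\zeta_i}{k!}(h^2w)^{k/2}\,\mathrm{He}_k\Big(\frac{x}{h\sqrt w}\Big)+O(|x|^{k+1}). \tag{2}
$$

For $k=1$ set $r_i=0$.

*Step 2: expansion in $h$.* Let $\chi$ solve $\chi'=\sqrt{w(\chi)}$ with $\chi(0)=0$. It is odd and satisfies $\chi(\xi+2T)=\chi(\xi)+2\pi$. Substitute $\nu=\chi(\xi)$ and $\mu=\chi(\xi+hy)$. Then

$$
G_{h^2w(\mu)}(\nu-\mu)\,d\mu=\frac{e^{-y^2\kappa(\xi,hy)^2/2}}{\sqrt{2\pi}}\,dy,\qquad
\kappa(\xi,s)=\frac{\int_0^1\chi'(\xi+ts)\,dt}{\chi'(\xi+s)} .
$$

The function $\kappa$ is bounded away from zero, has bounded derivatives, and equals $1$ at $s=0$. Also $|e^{r_i}|\le Ce^{Ch^2y^2}$, and the derivatives of $r_i$ grow at most polynomially.

Multiply the density above by a smooth periodic function of $\mu$, and possibly by $e^{r_i}$ or $e^{r_i+\bar r_j}$. Taylor's theorem in $h$ shows that, for every $m$, the product has the form

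$$
G_1(y)\sum_{l<m}h^l\Pi_l(y)+O(h^me^{-cy^2}) \tag{3}
$$

uniformly in $\nu$, where the $\Pi_l$ are polynomials.

Write $\langle F\rangle=\int F\,G_{h^2w(\mu)}(\nu-\mu)\,d\mu$. By (3), each of the maps $a\mapsto\langle a\rangle$, $a\mapsto\langle ae^{r_i}\rangle$ and $a\mapsto\langle ae^{r_i+\bar r_j}\rangle$ has an asymptotic series in $h$. Its terms are differential operators with smooth periodic coefficients, and its leading term is the identity. These maps are therefore invertible on formal power series.

Let $A$ be the formal solution of $\int\Phi_\mu\,d\mu=S_0+h^{2k}E$. By uniqueness it is Hermitian and periodic, with $A(-\mu)=\overline{A(\mu)}$. Truncating it at a high enough order solves the equation up to any prescribed power of $h$.

*Step 3: the amplitudes are positive.* Suppose that $B\succeq0$ and $B_1$ are continuous periodic Hermitian functions, and that $B_1$ is positive definite on $\ker B$ at each point. By compactness, $CB+B_1\succ0$ for some constant $C$. If $B_h\succeq0$ and $B_h\to B$ uniformly, it follows that $B_h+\delta(B_1+o(1))\succ0$ for small $\delta$. We show that $A$ has this form.

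For $k=1$, we have $\langle a\rangle=a+\frac12h^2(wa)''+O(h^3)$, as can be seen by integrating against a test function of $\nu$. Hence

$$
A=S_0+\delta\big(E-\tfrac12(wS_0)''+O(h)\big).
$$

For $0\ne u\in\ker S_0$ we have $u^*S_0'u=0$. Therefore $u^*(E-\frac12(wS_0)'')u\ge(1-wV_1)u^*Eu>0$.

For $k=2,3$, the equation for $A$ reads $\langle A_{ij}e^{r_i+\bar r_j}\rangle=1+\delta\mathbf 1_{i=j}/p_i$. Let $a$ and $b_i$ solve $\langle a\rangle=1$ and $\langle ab_ie^{r_i}\rangle=1$. Under $G_1$, the polynomial $\mathrm{He}_k$ has mean $0$ and variance $k!$. Thus (2) gives $b_i=1+O(h^{k+1})$ and

$$
\langle ab_i\bar b_je^{r_i+\bar r_j}\rangle=1+\big\langle a(b_ie^{r_i}-1)\overline{(b_je^{r_j}-1)}\big\rangle=1+\delta\frac{w^kz_iz_j}{k!}+O(h\delta).
$$

Consequently

$$
A=a\,bb^*+\delta\Big(\operatorname{diag}(1/p_i)-\frac{w^k}{k!}zz^\top+O(h)\Big).
$$

Here $a\,bb^*$ tends to the all-ones matrix. By (1) and the choice of $w$, the limit of the bracket is positive definite on $\{c:\sum_ic_i=0\}$. So in all three cases the truncated $A$ is positive definite for small $h$.

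*Step 4: sampling.* Fix $m$ with $h^m=o(\eta)$, and put

$$
\Psi(y)=S_\delta(\nu)^{-1/2}\,\Phi_\mu(\nu)\,S_\delta(\nu)^{-1/2}\,\frac{d\mu}{dy}.
$$

Since $\|S_\delta^{-1}\|\le Ch^{-2k}$, expanding to order $m+2k$ gives

$$
\Psi=G_1\Pi+O(h^me^{-cy^2}),\qquad\int\Psi\,dy=I+O(h^m),
$$

where $\Pi$ is a matrix polynomial of bounded degree. As $\Psi\succeq0$, we have $\int\|\Psi\|\le\int\operatorname{tr}\Psi\le C$. Hence $\int G_1\|\Pi\|\le C$, and the coefficients of $\Pi$ are bounded uniformly in $h$ and $\nu$.

Let $L=\sqrt{2\log(1/\eta)}$, $Q=\lceil(1+\gamma)TL/(2\pi h)\rceil$ and $\xi_j=(j+\frac12)T/Q$. Define

$$
\hat S=\frac TQ\sum_{j\in\mathbb Z}\chi'(\xi_j)\,\Phi_{\chi(\xi_j)} .
$$

Under reflection and translation by $2\pi$, these lobes form $Q$ components. The matrix $S_\delta^{-1/2}\hat SS_\delta^{-1/2}$ is a Riemann sum for $\int\Psi$ with step $2\pi/L'$, where $L'=2\pi hQ/T\ge(1+\gamma)L$. Poisson summation, applied to $G_1\Pi$, shows that this sum equals

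$$
I+O\big((L')^{C}e^{-(L')^2/2}\big)+O(h^m)=I+o(\eta).
$$

Since $\gamma$ was arbitrary, the proposition follows. ∎

### 3.2 Coherence forces narrow components

For the lower bound we work with the scalar function $f=\operatorname{tr}\hat S$ if $k=1$, and $f=\hat S_{11}$ if $k=2,3$. Each lobe contributes at most one Gaussian to $f$.

**Lemma 3.** *Let $J\subset(0,\pi)$ be a compact interval on which $S_0$ has constant rank, and let $t>0$ satisfy $t^kV_k>k!$ on $J$. Let $\hat S$ be any sum or integral of lobes of the relevant class. Suppose that, uniformly on a set $X\subset J$ containing most points of $J$,*

$$
\|\hat S-S_\delta\|=o(1),\qquad\hat S\preceq(1+o(1))S_\delta .
$$

*Then there are constants $c_0,M>0$ such that most $x\in J$ lie within $Mh$ of a point of $X$ at which the Gaussians of variance at most $th^2$ contribute at least $c_0$ to $f$.*

*Proof.* Choose $s_0$ large and then $\gamma>0$ small, so that $t'=ts_0/(t+s_0)$ satisfies

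$$
(1-3\gamma)(1-\gamma)\,(t')^k\min_JV_k>k! . \tag{4}
$$

Let $M$ be a large constant depending on $s_0$ and $\gamma$. By Fubini's theorem and Markov's inequality, for most $x$ the set $Y=\{y\in[-M,M]:x+hy\in X\}$ has measure $2M-o(1)$. Fix such an $x$ and write $\nu=x+hy$. All estimates below are uniform in $x$.

Split each lobe into rank-one lobes $\varphi_j\varphi_j^*$. Sums over $j$ may be integrals. We construct Gaussians $f_j(y)$ and functions $e_j(y)$ such that

$$
\sum_jf_j=1+o(1),\qquad\sum_jf_j|e_j|^2\le\frac{(k!)^2}{V_k(x)}+o(1)\qquad\text{on }Y. \tag{5}
$$

Each $f_j$ will be a bounded multiple of the contribution of $\varphi_j\varphi_j^*$ to $f$, and indices with $f_j\equiv0$ are discarded. We also designate some indices as *tame*. For these we prove that, up to a uniform $o(1)$ on $[-M,M]$,

$$
e_j\text{ is a polynomial of degree }k\text{ whose leading coefficient has modulus at least }1. \tag{6}
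$$

*Step 1: the case $k=1$.* Take $u$ attaining $V_1(x)$, with $u^*E(x)u=1$. Let $u(\nu)$ be its projection onto $\ker S_0(\nu)$, which is smooth on $J$, and put $v=u'(x)$. Differentiating $S_0(\nu)u(\nu)=0$ twice gives, at $x$,

$$
S_0'u=-S_0v,\qquad v^*S_0v=\tfrac12u^*S_0''u=V_1(x). \tag{7}
$$

Since $u+hyv=u(\nu)+O(h^2)$, we have $(u+hyv)^*S_\delta(\nu)(u+hyv)=h^2(1+o(1))$. Each $\varphi_j$ is a scalar function times a constant vector $b_j$. Therefore (5) and (6) hold, with every index tame, for

$$
f_j=\frac{|\varphi_j^*v|^2}{V_1(x)},\qquad e_j=y+\frac{b_j^*u}{h\,b_j^*v}.
$$

*Step 2: the cases $k=2,3$.* Put

$$
f_j=\frac{|\varphi_{j1}|^2}{H_1(x)^2},\qquad\psi_{ji}=\frac{\varphi_{ji}/H_i}{\varphi_{j1}/H_1}.
$$

For real $c$ with $\sum_ic_i=0$, the vector with entries $c_i/\overline{H_i(\nu)}$ lies in $\ker S_0(\nu)$. Testing $\hat S\preceq(1+o(1))S_\delta$ against it gives

$$
\sum_jf_j\Big|\sum_ic_i\psi_{ji}\Big|^2\le(1+o(1))\,h^{2k}\sum_i\frac{c_i^2}{p_i(x)}\qquad\text{on }Y. \tag{8}
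$$

Take $c_i=p_i(z_i-\bar z)/V_k$ at $x$, where $\bar z$ is the minimiser in (1). Then $\sum_ic_iz_i=1$ and $\sum_ic_i^2/p_i=1/V_k$. So (5) holds with $e_j=k!\,h^{-k}\sum_ic_i\psi_{ji}$.

Applying (8) to differences of coordinate vectors also gives

$$
\sum_jf_jD_j\le C\quad\text{on }Y,\qquad D_j=h^{-2k}\sum_i|\psi_{ji}-1|^2. \tag{9}
$$

Call $j$ tame if $D_j\le C_1$ on a subset of $Y$ of measure at least $1/2$. The constant $C_1$ is chosen in Step 3.

For tame $j$ we can write $\psi_{ji}=\exp\big(P(y)-(g_i-g_1)(x+hy)\big)$, where $P$ is quadratic and $\operatorname{Im}P$ is affine. On a set of measure at least $1/2$, the exponent is within $O(h^k)$ of $2\pi\mathrm i\mathbb Z$. On that set $\operatorname{Im}P$ is within $O(h)$ of a fixed coset of $2\pi\mathbb Z$. An affine function with slope of modulus at least $1$ does this only on a subset of $[-M,M]$ of measure $O(h)$. Hence the slope has modulus less than $1$, and only boundedly many multiples of $2\pi\mathrm i$ occur.

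After subtracting one such multiple from $P$, the exponent is $O(h^k)$ on a set of measure at least $c$. Replace $g_i-g_1$ by its Taylor polynomial of degree $k$, with error $O(h^{k+1})$. Lagrange interpolation at $k+1$ separated points of that set then gives

$$
\psi_{ji}=1+h^kq_{ji}(y)+O(h^{k+1})\quad\text{on }[-M,M],
$$

where $q_{ji}$ is a polynomial of degree at most $k$ with bounded coefficients. For $k=3$, its coefficient of $y^3$ is $-(z_i-z_1)/6$. For $k=2$, its coefficient of $y^2$ has imaginary part $-(z_i-z_1)/2$. Since $\sum_ic_i=0$ and $\sum_ic_iz_i=1$, this proves (6).

*Step 3: broad components cannot carry all the mass.* Call $j$ *broad* if $f_j$ has variance greater than $t$ in the variable $y$. Suppose, for a contradiction, that the other $f_j$ sum to less than $\gamma$ throughout $Y$. Write

$$
f_jG_{s_0}=m_j\,G_{t_j}(\cdot-y_j).
$$

For broad $j$ we have $t'\le t_j\le s_0$. Call $j$ *central* if $|y_j|\le M/2$.

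If $y_j>M/2$, then $f_jG_{s_0}$ is increasing up to $M/2$. Comparing with a point of $Y\cap[M/4,M/2]$ shows that these terms sum to at most $2G_{s_0}(M/4)$ on $[-M/4,M/4]$. The same holds for the terms with $y_j<-M/2$. Multiply the first relation in (5) by $G_{s_0}$ and integrate over $Y\cap[-M/4,M/4]$. For $M$ large, this shows that the broad central indices have $\sum m_j\ge1-2\gamma$.

If a broad central index is not tame, then $D_j>C_1$ on a subset of $Y\cap[y_j-\frac12,y_j+\frac12]$ of measure at least $1/4$. Hence $\int_Yf_jD_jG_{s_0}\ge cC_1m_j$. By (9), such indices have total mass at most $\gamma$ once $C_1$ is large. The broad, central, tame indices therefore have $\sum m_j\ge1-3\gamma$.

For such an index let $q$ be the polynomial in (6), and let $Z\sim\mathcal N(y_j,t_j)$. Hermite orthogonality gives $\mathbb E|q(Z)|^2\ge k!\,(t')^k$. Equivalence of norms on polynomials of degree $k$ gives $\mathbb E|q(Z)|^4\le C_k(\mathbb E|q(Z)|^2)^2$. Also $\mathbb P(Z\notin Y)\le e^{-M^2/(8s_0)}+o(1)$. For $M$ large, the Cauchy–Schwarz inequality now yields

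$$
\int_Yf_j|e_j|^2G_{s_0}\ge m_j\big((1-\gamma)k!\,(t')^k-o(1)\big).
$$

Summing over these indices contradicts (4) and (5). So the $f_j$ that are not broad sum to at least $\gamma$ at some point of $Y$, which proves the lemma. ∎

### 3.3 Narrow components force a high density

A signed measure has at most $Z$ *sign changes* if $\mathbb R$ splits into $Z+1$ consecutive intervals, possibly single points, on each of which it has one sign. Convolution with a Gaussian does not increase the number of sign changes of a measure of polynomial growth (Karlin, 1968, Chapter 5). Adding a point mass increases it by at most two.

As in Kalai et al. (2010), we run the heat flow and insert each point mass at the appropriate time. This gives the following fact. If $v$ is continuous, has polynomial growth and has at most $Z$ sign changes, and if $0<s_q\le\tau$ for all $q$, then

$$
v*G_\tau-\sum_{q=1}^{\ell}a_qG_{s_q}(\cdot-\mu_q)\quad\text{has at most }Z+2\ell\text{ sign changes.} \tag{10}
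$$

We make this quantitative, and remove the restriction on the variances, by inserting a wave with a random phase.

**Lemma 4.** *Let $P$ be a real polynomial of degree at most $d$, let $\tau>0$, and put*

$$
F=P*G_\tau-\sum_{q=1}^{\ell}a_qG_{s_q}(\cdot-\mu_q),\qquad u=P-\sum_{s_q>\tau}a_qG_{s_q-\tau}(\cdot-\mu_q).
$$

*For every compact interval $J$ and all $\alpha,\omega>0$,*

$$
2\ell+d+1\ge\frac\omega\pi\Big(\big|J\cap\{|u|\ge\alpha\}\big|-2\big|J\cap\{|F|\ge\tfrac12\alpha e^{-\tau\omega^2/2}\}\big|-2\tau\omega-4\sqrt\tau\Big).
$$

*Proof.* Let $\iota(x)$ be the point of $J$ nearest to $x$. Put $v_\phi=\alpha\cos(\omega\iota+\phi)$, with $\phi$ uniform on $[0,2\pi]$. We bound the expected number of sign changes of $F-v_\phi*G_\tau$ from above and from below.

Let $\ell_1$ be the number of $q$ with $s_q>\tau$. Gaussian convolution is invertible on polynomials of degree at most $d$. So (10) shows that $u-y$ has at most $d+2\ell_1$ sign changes for every constant $y$. As $u$ is analytic, the equation $u=y$ has at most $d+2\ell_1$ solutions for all but countably many $y$.

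On $O=\{|u|<\alpha\}$ let $\vartheta=\arccos(u/\alpha)$. The area formula gives $\int_O|\vartheta'|\le\pi(d+2\ell_1)$. The zeros of $u-v_\phi$ in $O$ are the solutions of $\pm\vartheta-\omega\iota\equiv\phi\pmod{2\pi}$. By the area formula again, their expected number is

$$
\frac1{2\pi}\int_O\big(|\vartheta'-\omega\iota'|+|\vartheta'+\omega\iota'|\big)\le d+2\ell_1+\frac\omega\pi|O\cap J| .
$$

Almost surely there are no other zeros, unless $u\equiv\pm\alpha$, in which case there are no sign changes. Now apply (10) to $u-v_\phi$ and the remaining $\ell-\ell_1$ Gaussians. The expected number of sign changes of $F-v_\phi*G_\tau$ is at most $d+2\ell+\frac\omega\pi|O\cap J|$.

For the lower bound put $B=\alpha e^{-\tau\omega^2/2}$ and $\rho=\tau\omega+2\sqrt\tau$. At points $x\in J$ at distance at least $\rho$ from its ends,

$$
|v_\phi*G_\tau(x)-B\cos(\omega x+\phi)|\le2\alpha e^{-\rho^2/(2\tau)}\le B/2 .
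$$

Consider two consecutive extrema of $\cos(\omega x+\phi)$ in this range. If $|F|<B/2$ at both, then $F-v_\phi*G_\tau$ changes sign between them. The expected number of such pairs is at least

$$
\frac\omega\pi\big(|J|-2\rho-2|J\cap\{|F|\ge B/2\}|\big)-1 .
$$

Comparing the two bounds proves the lemma. ∎

The next proof uses Cartan's estimate (Levin, 1996, Lecture 11) in the following form. For every $\theta>0$ there is a constant $C_\theta$ with this property. If $U$ is holomorphic and $|U|\le e^\Gamma|U(z_0)|$ on $|z-z_0|\le2eR$, then $|U|\ge e^{-C_\theta\Gamma}|U(z_0)|$ on $|z-z_0|\le R$, outside discs whose radii sum to at most $\theta R$.

**Lemma 5.** *Let $h\to0$ and $L\to\infty$ with $L^2=O(\log(1/h))$. Let $f$ be a sum of countably many Gaussians, of which $\ell$ are centred in the interior of a fixed compact interval $J_0$. Let $f_0$ and each of its derivatives be bounded on $J_0$ uniformly in $h$. Assume the following for some constants $t,c_0,M>0$.*

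1. *We have $|f-f_0|\le e^{-L^2/2}$ on a set $X\subset J_0$ containing most points of $J_0$.*
2. *Most $x\in J_0$ lie within $Mh$ of a point of $X$ at which the Gaussians of variance at most $th^2$ sum to at least $c_0$.*

*Then*

$$
\ell\ge(1-o(1))\frac{L\,|J_0|}{2\pi h\sqrt t}.
$$

*Proof.* We may assume $\ell=O(L/h)$. Fix a small $\beta>0$ and a compact interval $J$ in the interior of $J_0$.

*Step 1: localisation.* Write $f=f_{\rm in}+f_{\rm out}$, where $f_{\rm in}$ consists of the $\ell$ Gaussians centred inside $J_0$. Choose $x_-,x_+\in X$ to the left and right of $J$, at distance at least $c$ from it.

A Gaussian $g$ centred to the left of $x_-$ satisfies $|g(z)|\le g(x_-)$ whenever $\operatorname{Re}z-x_-\ge|\operatorname{Im}z|$. The analogous bound holds on the right. So $f_{\rm out}$ is holomorphic and bounded by $f(x_-)+f(x_+)\le C$ on a fixed complex neighbourhood of $J$. Comparison with $x_\pm$ also shows that its terms of variance at most $th^2$ sum to $O(e^{-c/h^2})$ on $J$.

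Each derivative of $f_0-f_{\rm out}$ is thus bounded on $J$. By Jackson's theorem, polynomials of degree $d=\lfloor h^{-1/4}\rfloor$ approximate it to within any fixed power of $h$. Hence there is such a polynomial $P_0$, bounded on $J$, for which

$$
F=P_0-f_{\rm in}\quad\text{satisfies}\quad|F|\le2e^{-L^2/2}\ \text{ on }X\cap J. \tag{11}
$$

*Step 2: a gap in the variances.* By the pigeonhole principle, there is $\tau\in[th^2,(1+\beta)th^2]$ such that only $O(\ell L^{-3/2})$ terms of $f_{\rm in}$ have variance in $(\tau,\tau+h^2L^{-3/2}]$. Call these terms *borderline*, and those of larger variance *wide*.

Let $P=\sum_j(-\tau/2)^jP_0^{(2j)}/j!$, so that $P*G_\tau=P_0$. Markov's inequality for polynomials states that differentiation multiplies the supremum on $J$ by at most $Cd^2\le Ch^{-1/2}$. So $P$ is bounded on $J$, and its Taylor series gives

$$
|P(x+z)|\le Ce^{C|z|/\sqrt h}\qquad(x\in J,\ z\in\mathbb C). \tag{12}
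$$

Define $u$ from $P$ and $f_{\rm in}$ as in Lemma 4. Let $u_1\ge u$ be the same expression with the borderline terms omitted.

The points within $hL^{1/3}$ of a borderline centre have total measure $O(L^{-1/6})$. At any other point $x$, a borderline term with $\lambda=h^2/(s-\tau)\ge L^{3/2}$ satisfies

$$
\frac{G_{s-\tau}(x-\mu)}{G_s(x-\mu)}\le C\sqrt\lambda\,e^{-\lambda L^{2/3}/4}\le e^{-L^2}.
$$

Since $f\le C$ on $X$, it follows that

$$
0\le u_1-u\le Ce^{-L^2}\quad\text{at most points of }J. \tag{13}
$$

*Step 3: $u$ is rarely small.* Take $x\in X\cap J$ at distance more than $Mh$ from the ends of $J$, for which assumption 2 supplies a point $x'$. Most $x\in J$ qualify.

The difference $u*G_\tau-F$ is the sum of the terms of $f_{\rm in}$ of variance at most $\tau$. By Step 1, therefore, $u_1*G_\tau(x')\ge c_0-o(1)$. We have $u_1\le P$. So by (12), points further than $C_2h$ from $x'$ contribute at most $c_0/4$ to this convolution, if $C_2$ is a large constant. Hence $u_1(x'')\ge c_0/2$ at some $x''$ with $|x''-x|\le(M+C_2)h$.

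Next let $z=x+\xi+\mathrm iy$ with $\xi,y=O(h)$. For a wide term, the Cauchy–Schwarz inequality gives

$$
\frac{(x-\mu)^2}{s}\le\frac{(x+\xi-\mu)^2}{s-\tau}+\frac{\xi^2}{\tau}.
$$

It follows that

$$
\frac{|G_{s-\tau}(z-\mu)|}{G_s(x-\mu)}\le\sqrt{\frac s{s-\tau}}\,\exp\Big(\frac{y^2}{2(s-\tau)}+\frac{\xi^2}{2\tau}\Big)\le e^{CL^{3/2}} .
$$

Together with (12) and $f(x)\le C$, this gives $|u_1(z)|\le e^{CL^{3/2}}$.

Apply Cartan's estimate at $x''$ with $R=(M+C_2+1)h$ and $\Gamma=O(L^{3/2})$. Since $\Gamma=o(L^2)$ and $\theta$ is arbitrary, we obtain $|u_1|\ge2e^{-\beta L^2/2}$ on $[x-h,x+h]$ outside a set of measure $o(h)$. This is uniform in $x$.

Divide $J$ into equal cells of length between $h/2$ and $h$. All but a vanishing fraction of the cells contain a qualifying $x$. Using (13), we conclude that $|u|\ge e^{-\beta L^2/2}$ at most points of $J$.

*Step 4: the count.* Apply Lemma 4 with $\alpha=e^{-\beta L^2/2}$ and $\omega=L\sqrt{(1-2\beta)/\tau}$. Then $\alpha e^{-\tau\omega^2/2}=e^{-(1-\beta)L^2/2}$, which is much larger than the bound in (11). Also $\tau\omega\to0$ and $d=o(\omega)$. Hence

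$$
2\ell\ge\frac\omega\pi\big(|J|-o(1)\big).
$$

Let $\beta$ decrease to $0$ and let $J$ increase to $J_0$. ∎

### 3.4 Proof of Theorem 1

**Proposition 6.** *Let $\eta\to0$ with $\log(1/\eta)=O(\log(1/\delta))$. Let $\hat S$ have $Q$ components, and let $\tilde S$ be either $\hat S$ or $\hat S*G_b$ with $b=o(h^2)$. Suppose that, uniformly at most frequencies,*

$$
\|\tilde S-S_\delta\|\le\eta,\qquad\tilde S\preceq(1+o(1))S_\delta .
$$

*Then $Q\ge(1-o(1))Q_*(\delta,\eta^2)$.*

*Proof.* The matrix function $\tilde S$ is a sum or integral of translates of the lobes of $\hat S$. So Lemma 3 applies to it, for every pair $(J,t)$ allowed there.

The associated scalar function $f$ consists of the Gaussians of $\hat S$, with variances increased by $o(h^2)$. Lemma 5 therefore applies on $J$, with $e^{-L^2/2}=N\eta$ and with $t$ replaced by any larger constant. Thus at least $(1-o(1))L|J|/(2\pi h\sqrt t)$ of these Gaussians are centred in $J$.

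Each component supplies at most one centre in $(0,\pi)$, so we may add these bounds over finitely many disjoint intervals. By the Riemann integrability of $V_k^{1/(2k)}$, the sum of the terms $|J|/\sqrt t$ can be made arbitrarily close to $\Lambda_k$. ∎

*Proof of Theorem 1(a).* Proposition 2 with $\eta=\sqrt{\varepsilon/N}$ gives the upper bound.

Conversely, suppose that $D(S_\delta\|\hat S)\le\varepsilon$. We have $\lambda-1-\log\lambda\ge c\min\{(\lambda-1)^2,1\}$. By Markov's inequality, at most frequencies every $\lambda_i$ is within $\sqrt\varepsilon\log(1/\varepsilon)$ of $1$. Proposition 6 then applies with $\eta=C\sqrt\varepsilon\log(1/\varepsilon)$, and $\log(1/\eta^2)\sim\log(1/\varepsilon)$. ∎

*Proof of Theorem 1(b).* Let $\Sigma$ and $\hat\Sigma$ be the covariance matrices of the observations. Proposition 2 with $\eta=1/(\sqrt n\log n)$ gives $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$. The Kullback–Leibler divergence is then $O(n\eta^2)=o(1)$, so the total variation distance tends to $0$.

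Conversely, suppose that the total variation distance stays bounded away from $1$ along a sequence of kernels. The Hellinger affinity is then bounded below. It equals $\prod_i\big(2\sqrt{\lambda_i}/(1+\lambda_i)\big)^{1/2}$, where the $\lambda_i$ are now the eigenvalues of $\Sigma^{-1}\hat\Sigma$. Every factor is at most $1$. Hence the $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$, and $\sum_i(\lambda_i-1)^2\le C$.

Since $\|\Sigma\|\le C$, the Frobenius norm of $\hat\Sigma-\Sigma$ is bounded. The block Toeplitz structure gives

$$
\sum_{|r|\le n/2}\|\hat K(r)-K(r)\|^2\le C/n .
$$

In particular $\hat K(0)$ is bounded, and so every $\hat K(r)$ is bounded.

Let $\tilde S=\hat S*G_{1/n}$, whose kernel is $e^{-r^2/(2n)}\hat K(r)$. The lags beyond $n/2$ make an exponentially small contribution, and $S_\delta*G_{1/n}=S_\delta+O(1/n)$. Parseval's identity therefore gives $\int_{-\pi}^\pi\|\tilde S-S_\delta\|^2\le C/n$.

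Put $\eta=n^{-1/2}\min\{\log n,(n\delta^2)^{1/4}\}$. Then $\|\tilde S-S_\delta\|\le\eta$ at most frequencies. As $\eta=o(\delta)$, we also have $\tilde S\preceq(1+o(1))S_\delta$ there. Proposition 6 gives $Q\ge(1-o(1))Q_*(\delta,1/n)$. ∎

## 4 APPLICATIONS

### 4.1 The size of the blind spot

We first consider perfectly coherent targets, with no noise.

**Theorem 7.** *Compute $\Lambda_k$ with $E=I$. As $Q\to\infty$, the infimum over kernels with $Q$ components satisfies*

$$
\inf_{\hat S}\ \sup_\nu\|\hat S(\nu)-S_0(\nu)\|\sim\Big(\frac{k\Lambda_k^2\log Q}{\pi^2Q^2}\Big)^k .
$$

*The best $L^1$ error is bounded above and below by constant multiples of $(\log Q/Q^2)^k$.*

*Proof.* For a fixed $\theta>0$, put $\delta=\big(\theta k\Lambda_k^2\log Q/(\pi^2Q^2)\big)^k$. If $\log\eta\sim\log\delta$, then $Q_*(\delta,\eta^2)\sim Q/\sqrt\theta$.

For $\theta>1$, Proposition 2 with $\eta=\delta/\log Q$ gives a kernel with at most $Q$ components and uniform error at most $(1+o(1))\delta$.

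For $\theta<1$, suppose that along a subsequence $\|\hat S-S_0\|\le\delta$ at most frequencies. At those frequencies $\hat S\preceq S_\delta$ and $\|\hat S-S_\delta\|\le2\delta$. This contradicts Proposition 6. So for large $Q$ the error of every kernel exceeds $\delta$ on a set of measure at least $c$. Both lower bounds follow. ∎

Now take the two-channel setting of Simpson et al. (2021). Let $S_a$ and $S_b$ be smooth positive spectra, and let the cross-spectrum be $\rho\sqrt{S_aS_b}$ with $\rho$ close to $1$. Up to a scalar factor, this is $S_\delta$ with $H=(\sqrt{S_a},\sqrt{S_b})^\top$, $E=\operatorname{diag}(S_a,S_b)$ and $\delta=1/\rho-1$.

With $\Delta=\log(S_b/S_a)$ we find $V_1=(\Delta')^2/8$, $V_2=0$ and $V_3=(\Delta''')^2/8$. In the range of Theorem 1(a), the required numbers of components are

$$
Q_{\rm CSM}\sim\frac{\sqrt{\log(1/\varepsilon)}}{2\pi\,(8(1-\rho))^{1/2}}\int_0^\pi|\Delta'|\,d\nu,\qquad
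Q_{\rm MOSM}\sim\frac{\sqrt{\log(1/\varepsilon)}}{2\pi\,(48(1-\rho))^{1/6}}\int_0^\pi|\Delta'''|^{1/3}\,d\nu .
$$

Each integral vanishes exactly when the two spectra are proportional. This is the exceptional case that Simpson et al. identified.

### 4.2 Blocks versus Gaussians

**Proposition 8.** *Assume the conditions for $k=1$, and let $\delta$ and $\varepsilon$ be small.*

*(a) A Minecraft kernel without delays needs at least $c(\delta\varepsilon)^{-1/2}$ blocks to achieve $D(S_\delta\|\hat S)\le\varepsilon$.*

*(b) On $[0,\pi]$, the density $S_\delta$ is exactly a sum of $O(\delta^{-1/2})$ terms $a_q(\nu)A_q$, where $A_q\succeq0$ and each $a_q\ge0$ is supported on an interval of length $O(\sqrt\delta)$.*

*Proof.* (a) Choose $x$ in an open interval of constant rank, with $V_1(x)>0$. Let $u(\nu)$ be as in Lemma 3. By (7), the vector $v_0=S_0'(x)u(x)$ is nonzero. So $\operatorname{Re}\,u(\nu)^*S_\delta'(\nu')v_0\ge c$ for all $\nu,\nu'$ in a fixed interval $J$ around $x$.

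On at least half of $J$, the eigenvalues of $\hat S^{-1}S_\delta$ are within $C\sqrt\varepsilon$ of $1$. A sum of $Q$ blocks is constant on each of at most $2Q+1$ pieces of $(0,\pi)$. If two such frequencies $\nu,\nu'$ lie in the same piece, then $S_\delta(\nu')-S_\delta(\nu)$ lies between $\pm C\sqrt\varepsilon\,S_\delta(\nu)$. Since $u(\nu)^*S_\delta(\nu)u(\nu)=O(\delta)$, we obtain

$$
c|\nu-\nu'|\le\big|u(\nu)^*\big(S_\delta(\nu')-S_\delta(\nu)\big)v_0\big|\le C\sqrt{\varepsilon\delta}.
$$

Therefore $C(2Q+1)\sqrt{\varepsilon\delta}\ge|J|/2$.

(b) A nonnegative function $F$ on $\mathbb R$ satisfies $|F'|^2\le2F\sup|F''|$. Applied to $v^*S_0v$, this gives $|v^*S_\delta'v|\le C\delta^{-1/2}v^*S_\delta v$ for every $v$. On an interval of length $c\sqrt\delta$ around $\nu_0$, the matrix $S_\delta(\nu_0)^{-1/2}S_\delta(\nu)S_\delta(\nu_0)^{-1/2}$ is therefore close to $I$.

Fix a basis of the Hermitian matrices consisting of $N^2$ positive definite matrices that sum to $I$. Every Hermitian matrix close to $I$ has positive coordinates in this basis. So $N^2$ terms suffice on each interval. ∎

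With $\varepsilon=1/n$, Gaussian components shared by the channels number $\sqrt{(\log n)/\delta}$ up to a constant, whereas blocks number at least $c\sqrt{n/\delta}$. Part (b) shows that the factor $\sqrt{\log n}$ is due to the Gaussian shape. Components of finite bandwidth can remove it, but flat ones cannot.

## 5 CONCLUSIONS

Gaussian multi-output spectral mixtures can reach any coherence below one. We have determined the number of components this takes, to leading order. It grows as $\delta^{-1/2}$ when the channels share the centre, bandwidth and delay of each component. When each channel has its own, it grows as $\delta^{-1/4}$, or as $\delta^{-1/6}$ if the relative phases are linear. Accuracy costs a further factor of $\sqrt{\log(1/\varepsilon)}$.

The proof also gives an asymptotically optimal layout. Near frequency $\nu$, the components have standard deviation just under $\sigma=(k!\,\delta/V_k(\nu))^{1/(2k)}$ and spacing just under $2\pi\sigma/\sqrt{\log(1/\varepsilon)}$.

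These results concern one input dimension, smooth spectra, and accuracies that are at most polynomially small in $\delta$. For MOSM they assume one underlying signal. We leave open the case of several input dimensions, where the count of sign changes is no longer available.
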